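# Teacher-Forced AND/OR Gates on Correlated Inputs Provably Take Two Rounds of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhang, Su, Song and Liu showed that a softmax attention head, given intermediate AND/OR values as hints, learns the underlying gates in one gradient step. Their $d$ input bits are uniform, and the gradient only needs relative precision $d^{-\alpha}$, for any $\alpha>0$. We determine how much of this survives on arbitrary input distributions.

One step does not survive, for any architecture. For hints of large constant fan-in $s$ and fixed $\alpha<1$, reaching error $\delta$ in one step takes $d^{\Theta(\min\{s,\sqrt{s\log(1/\delta)}\})}$ gradient coordinates. Two adaptive steps remove the obstruction. At the same precision, nearly quadratically many gradient coordinates suffice for every distribution and every fan-in up to $d^{\Omega_\alpha(1)}$. The resulting predictor is a single thresholded attention column.

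## 1 Introduction

We study how many inexact gradients are needed to learn an AND/OR gate whose value is revealed by teacher forcing. On arbitrary inputs, with polynomially many parameters, the answer is two.

Teacher forcing splits a computation into gates and supervises each of them. Kim and Suzuki [KS25] showed that it lets a Transformer learn parity in a single update. Hu et al. [HZS+25] proved a counterpart for AND/OR, using a bare attention head and pairwise hints. Their theorem needs only $d^{\epsilon}$ samples and tolerates an adversarial gradient error of relative size $d^{-\epsilon/4}$.

Both results assume uniform input bits. Real features are correlated, and so are the inputs to an inner gate of a general circuit. Correlations leave the statistical problem easy, since $O(s\log d)$ samples learn a gate of fan-in $s$ to constant error. So we ask:

> Can some architecture, loss or initialization make one-step teacher forcing work on every input distribution? If not, how many steps are needed?

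**Theorem 1.1 (Upper Bound, Informal Version of Theorem 4.1).** For every $\alpha>0$, two rounds of gradient queries with precision $d^{-\alpha}$ learn every gate of fan-in at most $d^{\Omega_\alpha(1)}$, on every distribution, in polynomial time.

**Theorem 1.2 (Lower Bound, Informal Version of Theorem 4.2).** With one gradient of precision $d^{-\alpha}$, where $\alpha<1$, a model needs $d^{\Omega(\sqrt s)}$ parameters to reach error $0.49$ on gates of large constant fan-in $s$.

**Contributions.**

- **Upper bound.** The standard algorithms for sparse conjunctions are sequential. We show that second moments suffice to prepare every query such an algorithm might need, so all of them can be asked in the second step.
- **Lower bound.** We show that the exponent of one-step learning is, up to a constant factor, the approximate degree of the gate. The key tool is a new inequality for nonnegative polynomials on the cube (Lemma C.1). The bound also applies to the head and pairwise hints of [HZS+25], where it gives error $1/3-o(1)$ for every $\epsilon<1$.

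## 2 Related Work

The lower bounds in [KS25, HZS+25] concern training without hints. Ours holds when every hint is present and correct.

**Learning Conjunctions with Statistical Queries.** Kearns [Kea98] learns conjunctions on any distribution in one round, with tolerance of order $\delta/d$. Greedy set cover [Hau88] and Winnow [Lit88] exploit sparsity, but their numbers of updates grow with $s$. Feldman [Fel11] proves a lower bound for conjunctions against correlational queries only. To our knowledge, it was not known whether one round needs tolerance close to $1/d$, or whether two rounds can avoid it.

**Lower Bounds for One Round.** Daniely and Feldman [DF19] prove such bounds for classes of large margin complexity. Dagan and Feldman [DF20] prove them for large-margin halfspaces. For conjunctions, they are known for estimating all losses and for agnostic learning [ENU20, ENP22]. The realizable case is the standard example that is *easy* in one round [DF19, ENP22]. We show that this depends on nearly the full precision used by Kearns.

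**Borrowed Techniques.** We combine moment matching with random sign flips, as in [DF20]. Lemma C.3 is Sherstov's pattern-matrix calculation [She11]. Lemma C.2 is the known link between approximate degree and bounded indistinguishability [BIVW16]. The matching one-step algorithm is approximate inclusion–exclusion [LN90]. Our two-step algorithm is inspired by graph containers [KW82] and data-dependent hashing trees [AR15].

## 3 Preliminaries and Problem Setup

**Notation.** For a distribution $P$, write $P[g]=\mathbb E_P\,g$. Write $P\equiv_D Q$ if $P[g]=Q[g]$ for all polynomials $g$ of degree less than $D$. Let $\mu_p$ be the product distribution whose bits have mean $p$. For a nonempty set $T$ of coordinates, let $A_T$ be uniform on the unit vectors $\{e_j:j\in T\}$, and let $\bar x_T=|T|^{-1}\sum_{j\in T}x_j$.

**Softmax Attention Layer.** The head of [HZS+25] has one column $w\in\mathbb R^d$ for each hint. That column outputs $\langle\sigma,x\rangle$, where $\sigma=\mathsf{softmax}(w)$. We allow logits $-\infty$, so $\sigma$ can be any probability vector.

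**Problem Setup.** Complementing inputs and hints exchanges AND with OR, so we treat OR.

**Definition 3.1 (Learning a Teacher-Forced Gate).** An instance consists of an unknown distribution $\mathcal D$ on $\{0,1\}^d$ and an unknown set $b\subseteq[d]$ of size $s\ge1$. The hint for $x\sim\mathcal D$ is $y=\bigvee_{j\in b}x_j$. The error of a predictor $\hat y:\{0,1\}^d\to\{0,1\}$ is $\Pr[\hat y(x)\ne y]$.

**Definition 3.2 (Steps).** In one *step*, a learner submits a batch of queries $\phi:\{0,1\}^d\times\{0,1\}\to[-1,1]$. It receives each $\mathbb E\,\phi(x,y)$ up to an adversarial error of at most $\tau$. It may compute arbitrarily between steps and output any predictor.

**Remark 3.3 (Gradients).** A gradient of a model with $q$ parameters is a batch of $q$ queries, once its per-example entries are scaled to $[-1,1]$. Conversely, every batch is the gradient of a linear loss.

In [HZS+25], the initial gradient of a column has entries $\frac1d\mathbb E[(\bar x_{[d]}-y)(x_j-\bar x_{[d]})]$, and the oracle error is $O(d^{-1-\epsilon/4})$. Each column is therefore trained by one step with $q=d$ and $\tau=\Theta(d^{-\epsilon/4})$. That paper uses averages over $\Omega(d^\epsilon)$ samples. By Hoeffding's inequality, polynomially many such averages are all within $\tau/2$ of their means with probability $1-o(1)$. Using them changes $\tau$ only by a constant factor.

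**Remark 3.4 (Many Hints).** With $t=\Theta(d)$ hints, our upper bound applies to each hint separately. For the lower bound, put the hard gate on half of the coordinates, and let the other gates read coordinates fixed to $0$. The other hints are then constant, and the final label equals the hard hint.

## 4 Main Theory

### 4.1 Upper Bound: Two Steps Suffice on Every Distribution

**Theorem 4.1 (Two-Step Learning).** For each $\alpha\in(0,1]$ there is $\beta>0$ such that the following holds for all large $d$. A deterministic two-step learner with $\tau=d^{-\alpha}$ has error at most $d^{-\beta}$ on every instance with $s\le d^\beta$. Moreover:

- The first step has $d$ queries that use the hint and at most $d^2$ that do not.
- The second step has at most $d^{1+\alpha}$ queries.
- The learner performs $\mathrm{poly}(d)$ arithmetic operations and outputs a threshold of $\langle\sigma,x\rangle$, for a probability vector $\sigma$.

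*Proof Sketch.*

**Step 1: Filtering.** Keep the coordinates that are rarely on when $y=0$. For any set $C$ of them, predicting $1$ when $\bar x_C$ is large causes few false positives. Only a small fraction of $C$ is often on among the remaining examples, and we would like to recurse on that fraction.

**Step 2: Anticipating the Recursion.** After whitening, that fraction lies in a spherical cap. From second moments alone, we build small sets, called containers, such that every cap is covered by a few of them. Iterating gives a tree of total size at most $d^{1+\alpha}$.

**Step 3: Querying the Whole Tree.** The second step asks the queries for all nodes at once. The recursion then runs without further access to data.

Appendix D gives the full proof. ∎

**Discussion.** The $d^2$ hint-free queries are shared by all gates. For $t=\Theta(d)$ hints, the total is thus within a factor $O(d^\alpha)$ of the $dt$ parameters in [HZS+25]. Each step can be answered from $O(d^{2\alpha}\log d)$ fresh samples.

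### 4.2 Lower Bound: One Step Fails for Every Architecture

**Theorem 4.2 (One-Step Hardness).** There is an absolute constant $C$ such that the following holds. Let $s\ge2$ and $1\le D\le s$ be integers, let $\tau\in(0,1]$, and suppose $m=\lfloor\tau d/(6s)\rfloor\ge1$. For every randomized one-step learner with $q$ queries, there are an instance of fan-in $s$ and a legal oracle on which its expected error is at least
$$E(s,D)-\frac{16q}{\tau^2m^D}.$$
Here $E(s,D)$ may be taken to be any of the following:

- (a) $\frac12-CD/\sqrt s$;
- (b) $\exp(-C(1+D^2/s))$;
- (c) $\frac13$, when $s=D=2$.

*Proof.* See Appendix E. ∎

The hard instance has a small hidden core. Negative examples, and many positive ones, turn on just one core bit, so the learner must know which core bits belong to the gate. The remaining positive examples erase this information from the low-degree moments. High-degree moments would reveal it, but querying them requires knowing where the core is.

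**Corollary 4.3.** Fix $\alpha\in(0,1)$, and let $d$ be large.

1. **Pairwise hints.** For $s=2$, $q=d$ and $\tau=d^{-\alpha}$, every one-step learner has worst-case expected error at least $\frac13-O(d^{4\alpha-1})$.
2. **The exponent.** Fix $s\ge2$ and $\delta\in(0,0.49]$, and let $\Delta=\min\{s,\sqrt{s\ln(1/\delta)}\}$. Let $q^*$ be the least $q\ge1$ for which one step with $\tau=d^{-\alpha}$ guarantees expected error at most $\delta$. For absolute constants $c,C'>0$,
$$d^{\,c(1-\alpha)\Delta-2}\le q^*\le d^{\,C'\Delta}.$$
3. **The precision.** If $s=\omega(\log^2d)$ and $s\le d/12$, then one step with $\tau=12s/d$ needs $d^{\omega(1)}$ queries to guarantee expected error $0.49$.

*Proof.* See Appendix F. ∎

**Discussion.** Part 1, with $\alpha=\epsilon/4$, covers the head of [HZS+25] for all $\epsilon<1$. Changing its learning rate, initialization or per-column loss cannot help at that precision. Part 3 shows that the tolerance in Kearns's algorithm is optimal for one step up to polylogarithmic factors, even for gates of polylogarithmic fan-in.

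### 4.3 Practical Implications

**Supervision and Adaptivity.** Correct hints do not replace adaptivity. On correlated inputs, the first gradient is needed to decide what the second should measure.

**Width and Steps.** For each fixed polynomial model size, some constant fan-in defeats one step. Two steps of nearly quadratic size handle every constant fan-in.

## 5 Conclusion

At precision $d^{-\alpha}$ with $0<\alpha<1$, one-step teacher forcing cannot be extended to all input distributions, while two-step teacher forcing can. We leave open how many steps are needed at precision $1/\mathrm{poly}(s,\log d)$.

# Appendix

**Roadmap.** Appendix A states the limitations. Appendix B collects standard tools, and Appendix C develops the moment tools. Appendices D and E prove the two theorems. Appendix F proves Corollary 4.3.

## A Limitations

The lower bound uses adversarial gradient errors, as the oracle of [HZS+25] permits. It does not cover exact empirical gradients; see [BS26] on the gap between statistical queries and SGD. For pairwise hints it is at most quadratic, which is unavoidable because all pairs can be tested.

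The two-step learner designs its own queries, and is not plain gradient descent on the squared loss. It predicts the hint but does not recover $b$, which is not identifiable on general distributions. Its exponent $\beta$ is very small.

## B Probability Tools and Simple Algebra Facts

**Fact B.1 (Binomial Estimates).** For $w\ge1$ and $\pi\in[\frac12,\frac23]$, every point mass of $\mathrm{Bin}(w,\pi)$ is $O(w^{-1/2})$. For integers $0<a<\ell$ and $\rho\in(0,1)$,
$$\Pr[\mathrm{Bin}(\ell,\rho)=a]\ge\frac1{\sqrt{8a}}\exp\Big(-\frac{(a-\ell\rho)^2}{\ell\rho(1-\rho)}\Big).$$

Both follow from Stirling's bounds [MS77, Ch. 10, Lemma 7]. The second also uses $\mathrm{KL}\le\chi^2$.

**Fact B.2 ([NS94]).** Let $f$ be a univariate polynomial of degree at most $D$, with $|f|\le V$ on $\{0,\dots,K\}$ and $K\ge2D^2$. Then $|f(1)-f(0)|\le4D^2V/K$.

*Proof.* Let $M=\max_{[0,K]}|f'|$. Then $|f|\le V+M/2$ on $[0,K]$. Markov's polynomial inequality gives $M\le(2D^2/K)(V+M/2)$, so $M\le4D^2V/K$. ∎

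**Fact B.3 ([BCWZ99]).** For $2^{-r}\le\delta\le1/3$, the least degree of a polynomial within $\delta$ of $\mathrm{OR}_r$ on all of $\{0,1\}^r$ is $\Theta(\sqrt{r\log(1/\delta)})$.

**Lemma B.4 (Duality).** Let $A$ be a distribution on a cube, let $\mathcal M$ be a nonempty compact convex set of distributions on it, and let $\gamma\in(0,1]$. Suppose that $\gamma A[g]\le\max_{\mu\in\mathcal M}\mu[g]$ for every $g\ge0$ of degree less than $D$. Then $\gamma A+(1-\gamma)B\equiv_D\mu$ for some distribution $B$ and some $\mu\in\mathcal M$.

*Proof.* Otherwise the two compact convex sets of moment vectors are disjoint. Separating them gives $g$ of degree less than $D$ with $\gamma A[g]+(1-\gamma)\min g>\max_\mu\mu[g]$. Then $g-\min g$ violates the hypothesis. ∎

## C Moment Tools

### C.1 Our Moment Tool

**Lemma C.1.** There is an absolute constant $C_0$ such that the following holds. Let $g:\{0,1\}^r\to[0,\infty)$ have degree at most $D$, where $D\ge1$. Suppose that $\mu_p[g]\le1$ for all $p\in[0,1]$. Then for every $T\subseteq[r]$ of size $\ell\ge1$,
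$$A_T[g]\le(1+C_0D/\sqrt\ell)^2.$$

The bound does not depend on $r$, so $T$ may be a tiny part of the coordinates.

*Proof.* First assume $\ell\ge\ell_0:=4096D^2$, and put $K=\lfloor\ell/4\rfloor\ge1024D^2$.

**Step 1: A Polynomial Curve of Distributions.** Call $u$ a *node* if $u=\pm\sqrt a$ for some $a\in\{0,\dots,K\}$. For a node, set
$$\rho=u(u-1)/\ell\in[0,\tfrac12],\qquad p=1-(1-\rho)^2.$$
Let $X$ be the indicator of a uniform $a$-subset of $T$. Independently, let $Y$ have independent bits, with mean $\rho$ on $T$ and mean $p$ off $T$. Let $Q_u$ be the law of $X\vee Y$. Then $Q_0=\mu_0$ and $Q_1=A_T$.

If $S$ has $i$ elements in $T$ and $i'$ outside $T$, then
$$Q_u\Big[\prod_{j\in S}(1-x_j)\Big]=(1-\rho)^{i+2i'}\prod_{l=0}^{i-1}\frac{\ell-u^2-l}{\ell-l}.$$
This is a polynomial in $u$ of degree at most $4|S|$. The products with $|S|\le D$ span the polynomials of degree at most $D$. So some polynomial $F$ of degree at most $4D$ satisfies $F(u)=Q_u[g]$ at every node. In particular, $F(0)\le1$ and $F(1)=A_T[g]$.

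**Step 2: Domination.** Let $u\notin\{0,1\}$ be a node, so that $a\ge1$ and $\rho>0$. Let $X'$ be independent of $Y$, with independent bits of mean $\rho$ on $T$ and zeros elsewhere. Then $X'\vee Y\sim\mu_p$, and $Q_u$ is its law conditioned on $|X'|=a$.

Condition instead on $X'\vee Y=x$, where $x$ has $w$ ones in $T$. Then $|X'|\sim\mathrm{Bin}(w,\rho/p)$, with $\rho/p=1/(2-\rho)\in[\frac12,\frac23]$. By Bayes' rule,
$$\frac{Q_u(x)}{\mu_p(x)}=\frac{\Pr[\mathrm{Bin}(w,\rho/p)=a]}{\Pr[\mathrm{Bin}(\ell,\rho)=a]}.$$
The numerator vanishes unless $w\ge a$, so it is $O(a^{-1/2})$ by Fact B.1. For the denominator, note that $a-\ell\rho=u$, and that $u\le-1$ or $u\ge\sqrt2$. Hence
$$\frac{(a-\ell\rho)^2}{\ell\rho(1-\rho)}\le\frac{2u}{u-1}\le7,$$
and the denominator is at least $e^{-7}/\sqrt{8a}$.

Thus $Q_u\le C_1\mu_p$ pointwise, for an absolute constant $C_1\ge2$. Since $g\ge0$, we get $0\le F(u)\le C_1$ at every node other than $1$.

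**Step 3: Interpolation.** Let $V=\max\{C_1,F(1)\}$, and write $F(u)=F_0(u^2)+uF_1(u^2)$. The polynomials
$$F_0(a)=\frac{F(\sqrt a)+F(-\sqrt a)}2,\qquad aF_1(a)^2=\Big(\frac{F(\sqrt a)-F(-\sqrt a)}2\Big)^2$$
have degrees at most $2D$ and $4D$. On $\{0,\dots,K\}$ they are bounded by $V$ and $V^2$. Fact B.2 gives
$$|F_0(1)-F_0(0)|\le16D^2V/K,\qquad F_1(1)^2\le64D^2V^2/K.$$
Therefore $F(1)\le1+16DV/\sqrt K\le1+V/2$. As $C_1\ge2$, this forces $V=C_1$. We conclude that $A_T[g]\le1+O(D/\sqrt\ell)$.

**Step 4: Small Sets.** If $\ell<\ell_0$, add dummy variables and enlarge $T$ to a set $T'$ of size $\ell_0$. Nonnegativity gives $A_T[g]\le(\ell_0/\ell)A_{T'}[g]=O(D^2/\ell)$. ∎

### C.2 Moment Tools from Previous Work

A *$(D,\gamma)$-cover* on $\{0,1\}^r$ is a pair of distributions $\pi_0\equiv_D\pi_1$ with $\pi_0(\mathbf 0)\ge\gamma$ and $\pi_1(\mathbf 0)=0$.

**Lemma C.2.** A $(D,\gamma)$-cover on $\{0,1\}^r$ exists in each of the following cases, where $c_0>0$ is absolute:

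- (i) $\gamma=1-4D^2/r>0$;
- (ii) $\gamma=2^{-L}$, with $2\le L\le r$ and $D\le c_0\sqrt{rL}$;
- (iii) $\gamma=2^{1-r}$ and $D\le r$.

*Proof.* For (iii), take the uniform distributions on strings of even and odd weight.

For the other cases, apply Lemma B.4 with $A=\mu_0$ and with $\mathcal M$ the set of distributions avoiding $\mathbf 0$. If its hypothesis fails, some $g$ of degree less than $D$ has $g(\mathbf 0)=1$ and $0\le g<\gamma$ elsewhere. In case (ii), $1-g$ contradicts Fact B.3. In case (i), averaging $g$ over each Hamming weight gives a univariate polynomial $f$ of degree less than $D$. It lies in $[0,1]$ on $\{0,\dots,r\}$ and has $f(0)-f(1)>4D^2/r$. This contradicts Fact B.2. ∎

Now suppose $2rm\le d$. A *key* is a pair $\kappa=(l,a)\in[m]^r\times\{0,1\}^r$. Given $z\in\{0,1\}^r$, form $\xi\in\{0,1\}^{r\times m}$ with $\xi_{i,l_i}=z_i\oplus a_i$ and with independent uniform bits elsewhere. Set
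$$x=(\xi,\mathbf 1-\xi,0,\dots,0)\in\{0,1\}^d.$$
Each $z_i$ equals a coordinate of $x$ determined by $\kappa$, and these coordinates are distinct. Write $P^\kappa$ for the law of $x$ when $z\sim P$.

**Lemma C.3.** If $P\equiv_DQ$ and $|\phi|\le1$, then for a uniform key, $\mathbb E_\kappa(P^\kappa[\phi]-Q^\kappa[\phi])^2\le4m^{-D}$.

*Proof.* Expand $\phi=\sum_U\hat\phi(U)\chi_U(\xi)$ in the Fourier basis, so that $\sum_U\hat\phi(U)^2\le1$. For $S\subseteq[r]$, let $U_{l,S}=\{(i,l_i):i\in S\}$. Then
$$P^\kappa[\phi]-Q^\kappa[\phi]=\sum_{|S|\ge D}\hat\phi(U_{l,S})\,\chi_S(a)\,(P[\chi_S]-Q[\chi_S]).$$
By orthogonality, the mean square over $a$ is at most $4\sum_{|S|\ge D}\hat\phi(U_{l,S})^2$. A fixed $U$ has the form $U_{l,S}$ with probability at most $m^{-|U|}$ over $l$. Averaging over $l$ finishes the proof. ∎

## D Upper Bound

This section proves Theorem 4.1. Set
$$L=\lceil8/\alpha\rceil,\quad J=\lceil4L/\alpha\rceil,\quad\beta=\frac1{4J^22^J},\quad\theta=\tau^{1/4},\quad\Lambda=d^{1/J}.$$
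Let $\eta_0=d^{-3\beta}$, $\eta_{i+1}=\eta_i^2/4$ and $h=1/\eta_J$. Then $h=O_\alpha(d^{3/(4J^2)})$. For large $d$,
$$(2h)^J\le\Lambda,\qquad Jh(1+\ln d)\le\Lambda,\qquad\Lambda^L\le1/\theta,\qquad\theta\le1/5.\tag{1}$$
In particular, $\theta\le\eta_J/2$ and $h^2\le\theta^{-1/2}$.

**The First Step.** Query $x_j(1-y)$ for every $j$, and let $C_{\rm root}$ consist of the coordinates whose answer is at most $\tau$. Then
$$b\subseteq C_{\rm root},\qquad\mathbb E[x_j(1-y)]\le2\tau\quad\text{for all }j\in C_{\rm root}.\tag{2}$$
Also query $x_ix_j$ for all $i\le j$, and clip the answers to $[0,1]$.

For nonempty $C\subseteq[d]$, call $H\subseteq C$ *heavy* if there is an event $R\subseteq\{\bar x_C\le\theta\}$ such that $\Pr[x_j=1,R]\ge2\eta_0$ for all $j\in H$.

**Lemma D.1 (Containers).** Given $C$ of size $N$ and the first-step answers, one can compute in polynomial time a family of subsets of $C$, called containers, such that:

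1. each container has size at most $\sqrt\theta N$;
2. their sizes sum to at most $\Lambda^2N$;
3. given any heavy $H\subseteq C$, one can find in polynomial time at most $\Lambda$ containers that cover it.

*Proof.* **Whitening.** View each $x_j$ as a vector in $L^2(\mathcal D)$, and define
$$\Sigma=\frac1N\sum_{j\in C}x_j\otimes x_j,\qquad v_j=(I+\Sigma/\theta)^{-1/2}x_j.$$
Then $\|v_j\|\le1$ and $\frac1N\sum_jv_j\otimes v_j=\Sigma(I+\Sigma/\theta)^{-1}\preceq\theta I$.

Call $H\subseteq C$ an *$\eta$-cap* if some $w$ with $\|w\|\le1$ has $\langle v_j,w\rangle\ge\eta$ for all $j\in H$. By the last inequality, an $\eta$-cap has at most $\theta N/\eta^2$ elements.

Every heavy set is an $\eta_0$-cap. Indeed, its event $R$ satisfies
$$\langle\mathbf 1_R,\Sigma\mathbf 1_R\rangle=\frac1N\sum_{j\in C}\Pr[x_j=1,R]^2\le\mathbb E[\bar x_C\mathbf 1_R]\le\theta.$$
So $w=\frac12(I+\Sigma/\theta)^{1/2}\mathbf 1_R$ has norm at most $1$, and $\langle v_j,w\rangle=\frac12\Pr[x_j=1,R]$.

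**Estimating Inner Products.** Let $M=(\mathbb E\,x_ix_j)_{i,j\in C}$ and $W=(M+\theta NI)^{-1}$. By the Woodbury identity, the Gram matrix of the $v_j$ is $G=M-MWM$. Define $\tilde W$ and $\tilde G$ in the same way from the symmetric estimate $\tilde M$.

Since $\|\tilde M-M\|\le\tau N\le\theta N/2$, we have
$$\|W\|\le\frac1{\theta N},\qquad\|\tilde W\|\le\frac2{\theta N},\qquad\|\tilde W-W\|\le\frac{2\tau}{\theta^2N}.$$
The columns of $M$ and $\tilde M$ have norm at most $\sqrt N$, and corresponding columns differ by at most $\tau\sqrt N$. Hence
$$|\tilde G_{ij}-G_{ij}|\le\tau+2\tau/\theta+2\tau/\theta^2\le5\theta^2\le\eta_J/2.$$

For $1\le i\le J$ and $u\in C$, define the computable set
$$\Gamma_i(u)=\{j\in C:\tilde G_{uj}\ge\tfrac32\eta_i\}.$$
It is an $\eta_i$-cap, with witness $v_u$. Also, $j\notin\Gamma_i(u)$ implies $G_{uj}<2\eta_i$.

**Packing.** Let $0\le i<J$. Suppose $u_1,\dots,u_p$ lie in an $\eta_i$-cap, and each is outside the sets $\Gamma_{i+1}$ of its predecessors. Then
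$$p^2\eta_i^2\le\Big\|\sum_lv_{u_l}\Big\|^2\le p+p^2\eta_i^2/2,\qquad\text{so}\quad p\le2/\eta_i^2\le h.\tag{3}$$

**Construction.** Let $U_1=C$. For $i=1,\dots,J-1$, initialize $F_i(u)=\Gamma_i(u)$ for each $u\in U_i$. Call $u$ *active* while $|F_i(u)|>\Lambda^i$. Repeat the following phase until no $u$ is active.

- Greedily choose a set that meets $F_i(u)$ for every active $u$. There are at most $N$ sets to hit, each larger than $\Lambda^i$, so at most $(1+\ln d)N/\Lambda^i$ points are chosen.
- Each active $u$ picks a chosen point $u'\in F_i(u)$ and removes $\Gamma_{i+1}(u')$ from $F_i(u)$.

The successive picks of any one $u$ satisfy the hypothesis of (3), so there are at most $h$ phases. Let $U_{i+1}$ consist of all the chosen points. Then $|U_{i+1}|\le h(1+\ln d)N/\Lambda^i$.

Finally, set $F_J(u)=\Gamma_J(u)$ for $u\in U_J$. This set has size at most $d=\Lambda^J$. The containers are the nonempty final sets $F_i(u)$, for $i\le J$ and $u\in U_i$.

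**Verification.** Each container is an $\eta_J$-cap, so its size is at most $\theta h^2N\le\sqrt\theta N$. By (1), the total size is at most
$$\sum_{i=1}^J|U_i|\Lambda^i\le Jh(1+\ln d)\Lambda N\le\Lambda^2N.$$

For $i<J$ and $u\in U_i$, the set $\Gamma_i(u)$ is covered by $F_i(u)$ and at most $h$ recorded sets $\Gamma_{i+1}(u')$ with $u'\in U_{i+1}$. By downward induction, it is covered by at most $(2h)^{J-i}$ known containers.

Given a heavy $H$, repeatedly pick an uncovered $u\in H$ and cover $\Gamma_1(u)$. By (3), this stops after at most $h$ picks. It uses at most $(2h)^J\le\Lambda$ containers. ∎

*Proof of Theorem 4.1.* **The Second Step.** Build a tree whose nodes $\nu$ carry sets $C_\nu$, starting from $C_{\rm root}$. A node with $|C_\nu|<1/\theta$ is *terminal*. The children of any other node carry its containers.

A set at depth $L$ has size at most $d\theta^{L/2}\le1$, so the depth is at most $L$. By Lemma D.1 and (1),
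$$\sum_\nu|C_\nu|\le2d\Lambda^{2L}\le2d/\theta^2\le d^{1+\alpha}.$$
Let $R_\nu$ be the event that $\bar x_{C_{\nu'}}\le\theta$ for $\nu'=\nu$ and for every ancestor $\nu'$ of $\nu$. Query $x_j\mathbf 1_{R_\nu}$ for every $\nu$ and every $j\in C_\nu$.

**Decoding.** Select the root. At each selected nonterminal node $\nu$, let $H_\nu$ consist of the $j\in C_\nu$ whose answer is at least $2\eta_0+\tau$. This set is heavy, with event $R_\nu$. Select at most $\Lambda$ children that cover it.

At most $2\Lambda^L\le2/\theta$ nodes are selected. Let $\sigma$ be the average of the uniform distributions on their sets, and output
$$\hat y(x)=\mathbf 1\{\langle\sigma,x\rangle>\theta^2/2\}.$$

**False Positives.** The vector $\sigma$ is supported on $C_{\rm root}$. By (2) and Markov's inequality, $\Pr[\hat y=1,y=0]\le4\tau/\theta^2=4\theta^2$.

**False Negatives.** If $\bar x_{C_\nu}>\theta$ for a selected $\nu$, then $\hat y=1$. Ancestors of selected nodes are selected, so $\hat y=0$ implies $R_\nu$ for every selected $\nu$.

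Fix $j\in b$. Let $\nu$ be a deepest selected node with $j\in C_\nu$, which exists by (2). If $\nu$ is terminal, then $x_j=1$ is impossible on $R_\nu$. Otherwise $j\notin H_\nu$, because no selected child contains $j$. In both cases, $\Pr[x_j=1,\hat y=0]\le2\eta_0+2\tau$.

The total error is at most $4\theta^2+d^\beta(2\eta_0+2\tau)$, which is at most $d^{-\beta}$ for large $d$. ∎

## E Lower Bound

*Proof of Theorem 4.2.* Write $s=s_0+\ell$ with $s_0,\ell\ge1$, and fix a $(D-1,\gamma_0)$-cover $(\pi_0,\pi_1)$ on $\{0,1\}^{s_0}$. We choose these parameters at the end.

**The Core.** Let $N=\lceil2/\tau\rceil$. The core has $s_0$ *cover bits* and $\ell$ groups of $N$ *candidate bits*. Its size $r=s_0+\ell N$ is at most $3s/\tau$, so $2rm\le d$.

A *transversal* $T$ contains one candidate from each group. Its gate is the OR of the bits in $T$ and all the cover bits, and has fan-in $s$.

Let $\gamma_1=(1+C_0D/\sqrt\ell)^{-2}$. Apply Lemmas C.1 and B.4 on the candidate bits, with $\mathcal M$ the convex hull of $\{\mu_p:p\in[0,1]\}$. They give a distribution $B_T$ and $\mu\in\mathcal M$ such that
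$$\gamma_1A_T+(1-\gamma_1)B_T\equiv_D\mu.\tag{4}$$
Since $\mu$ is permutation invariant, permuting coordinates gives (4) for every $T$ with the same $\mu$.

Let $T^c$ be the set of candidates outside $T$. Define distributions on pairs (cover bits, candidate bits) by
$$P_T=\gamma_1\,\pi_0\otimes A_T+(1-\gamma_1)\,\pi_1\otimes B_T,\qquad Z_T=\mu_0\otimes A_{T^c},\qquad Z=\mu_0\otimes A_{T\cup T^c}.$$
Note that $Z$ does not depend on $T$. Put $\gamma=\gamma_0\gamma_1$. These distributions have four properties.

1. The gate of $T$ is always $1$ under $P_T$, since $\pi_1(\mathbf 0)=0$. It is always $0$ under $Z_T$.
2. $P_T\equiv_DP_{T'}$ for all transversals $T,T'$. To see this, take a monomial $g_1g_2$ of degree less than $D$, with $g_1$ in the cover bits and $g_2$ in the candidates. If $g_2$ is constant, its expectation does not involve $T$. Otherwise $\deg g_1<D-1$, and by (4) the expectation is $\pi_0[g_1]\,\mu[g_2]$.
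3. The total variation distance between $Z_T$ and $Z$ is $1/N$.
4. For uniform $T$, we have $\mathbb E_TZ_T=Z$, and $\mathbb E_TP_T\ge\gamma Z$ pointwise.

**The Instance.** Choose $T$ and a key $\kappa$ uniformly and independently. With $\lambda=1/(1+\gamma)\ge\frac12$, let
$$\mathcal D=\lambda P_T^\kappa+(1-\lambda)Z_T^\kappa.$$
Let $b$ consist of the $s$ coordinates that carry the inputs of the gate. By property 1, the hint is $1$ on the first component and $0$ on the second.

**The Oracle.** Fix a transversal $T_0$. The *reference answer* to a query $\phi$ is
$$\lambda P_{T_0}^\kappa[\phi(\cdot,1)]+(1-\lambda)Z^\kappa[\phi(\cdot,0)].$$
The oracle returns this answer when it is legal, and the true mean otherwise.

By property 3, the second term differs from its true counterpart by at most $(1-\lambda)\cdot2/N\le\tau/2$. A one-step learner chooses its queries independently of $(T,\kappa)$. So by property 2, Lemma C.3 and Markov's inequality, the first term is off by more than $\tau/2$ with probability at most $16/(\tau^2m^D)$. Hence the learner receives only reference answers, except with probability at most $16q/(\tau^2m^D)$.

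**The Error.** Let $\hat y$ be the learner's output on the reference answers. It depends on $\kappa$ and the learner's coins, but not on $T$. By property 4, its error averaged over $T$ is at least
$$\lambda\gamma\,Z^\kappa[1-\hat y]+(1-\lambda)Z^\kappa[\hat y]=\frac\gamma{1+\gamma}.$$
The learner's actual expected error is therefore at least
$$\frac{\gamma}{1+\gamma}-\frac{16q}{\tau^2m^D}$$
on average over $(T,\kappa)$, and so for some fixed $(T,\kappa)$. Note that $\gamma/(1+\gamma)\ge\gamma/2$.

**Proof of (a).** Take $s_0=\lceil s/2\rceil$, so that $\ell\ge s/3$. For large $C$, the claim is vacuous unless $4D^2<s_0$. In that case Lemma C.2(i) gives $\gamma_0=1-4D^2/s_0$. Thus $\gamma\ge1-O(D/\sqrt s)$.

**Proof of (b).** Let $L=2+\lceil2D^2/(c_0^2s)\rceil=O(1+D^2/s)$.

If $L\le\lceil s/2\rceil$, use the same split as in (a). Lemma C.2(ii) gives $\gamma_0=2^{-L}$, and we also have $\gamma_1\ge e^{-O(L)}$.

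Otherwise $s<2L$. Take $s_0=s-1$ and $\ell=1$. Lemma C.2(iii) gives $\gamma_0=2^{2-s}$, and we have $\gamma_1\ge(1+C_0s)^{-2}$. In both cases $\gamma\ge e^{-O(L)}$.

**Proof of (c).** Take $s_0=\ell=1$, $\pi_0=\mu_0$ and $\pi_1=\mu_1$, so that $\gamma_0=1$. For $T=\{j\}$, let $B_T$ be the point mass at $\mathbf 1-e_j$. Then (4) holds with $D=2$, $\gamma_1=\frac12$ and $\mu=\mu_{1/2}$. The argument above used $\gamma_1$ only through (4), and now $\gamma/(1+\gamma)=\frac13$. ∎

## F The One-Step Exponent

*Proof of Corollary 4.3.* **Part 1.** Apply Theorem 4.2(c) with $m=\Theta(d^{1-\alpha})$.

**Part 2, Lower Bound.** Let $D=\lfloor c\Delta\rfloor$ for a small absolute constant $c$. The claim is trivial if $D=0$. Otherwise, let $\delta_0=e^{-2C}/4$.

- If $\delta\le\delta_0$, Theorem 4.2(b) gives $E(s,D)\ge e^{-C}\sqrt\delta\ge2\delta$.
- If $\delta>\delta_0$, Theorem 4.2(a) gives $E(s,D)\ge\frac12-Cc\sqrt{\ln(1/\delta_0)}\ge0.495$.

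In both cases,
$$q^*=\Omega_\delta(\tau^2m^D)=\Omega_{s,\delta}\big(d^{(1-\alpha)D-2\alpha}\big).$$
This exponent is at least $c(1-\alpha)\Delta-1-\alpha$, which proves the claim for large $d$.

**Part 2, Upper Bound.** Some polynomial $p$ of degree $\Delta'=O(\Delta)$ is within $\delta/4$ of $\mathrm{OR}_s$, by Fact B.3 or by exact representation. Since $|p|\le2$, its Fourier coefficients have total absolute value at most $2^{s/2+1}$.

Query $(1-2y)\chi_S(x)$ for all $|S|\le\Delta'$. These are at most $(d+1)^{\Delta'}$ queries. A candidate set $b'$ of size $s$ has error
$$\mathbb E\,y+\mathbb E[(1-2y)\,\mathrm{OR}(x_{b'})].$$
Replacing OR by $p$, the answers determine the second term within $\delta/4+2^{s/2+1}\tau$, which is at most $\delta/2$ for large $d$. The true set has error $0$, so the candidate with the smallest estimate has error at most $\delta$.

**Part 3.** Here $m=2$. Theorem 4.2(a) with $D=\lfloor\sqrt s/(200C)\rfloor$ gives $q=\Omega(\tau^22^D)=d^{\omega(1)}$. ∎
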